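\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\Xcal}{\mathcal X}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Hcore}{\Hcal_{\mathrm{core}}}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\MF}{\operatorname{MF}}
\newcommand{\SMF}{\operatorname{SMF}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\LeafCap}{\operatorname{Cap}}
\newcommand{\xh}{\widehat x}

\title{No-Regret Language Generation with Limited Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

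\begin{document}
\maketitle

\begin{abstract}
A no-regret language generator must avoid past demonstrations, but it may repeat its own outputs without limit. We ask how much of this repetition is needed. For every agnostically no-regret generatable class, a generator that uses each output at most \(m\) times can achieve regret \(2^{-m}T+o(T)\). Randomization improves this to \(e^{-m}T+o(T)\) against an oblivious adversary. Both constants are optimal for every \(m\). We characterize the classes that need no repetition by an offline property of finite sets, and obtain a trichotomy: a class needs no repetition, or needs an unbounded but arbitrarily slowly growing amount, or is not agnostically no-regret generatable. The realizable setting has a full spectrum instead. An unbounded regular mistake bound \(b(T)\) implies sublinear mistakes with about \(b(T)\) uses per output, whereas \((1-\varepsilon)b(T)\) uses can force linearly many. For Littlestone dimension \(d\geq2\), the worst-case mistake bound with \(m\) uses per output is \(\Theta(2^{-m}T+d\log(1+T/d))\).
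\end{abstract}

\tableofcontents

\newpage
\section{Introduction}
\label{sec:introduction}

The theory of language generation asks when positive examples of an unknown language suffice to produce further examples of it. Kleinberg and Mullainathan \cite{KM24} showed that this is possible in the limit for every countable class of infinite languages. Kleinberg, Peale, and Reingold \cite{KPR26} counted the mistakes made along the way. Li, Raman, and Tewari \cite{LRT26} then introduced \emph{no-regret generation}. Its realizable version asks for \(o(T)\) invalid outputs in \(T\) rounds, uniformly over targets. Its agnostic version asks that, under every language in the class, invalid outputs outnumber invalid demonstrations by at most \(o(T)\). They characterized both notions and proved that finite Littlestone dimension suffices for both.

In this model an output is new as long as the adversary has not demonstrated it. A generator can therefore be credited with \(T\) valid outputs for printing one string \(T\) times. For generation in the limit the convention is harmless: Panigrahi, Wei, and Zhang \cite{PWZ26b} proved that forbidding repeats does not change which classes are generatable. For no-regret generation it is not harmless.

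\paragraph{Motivating example.}
Take two infinite languages whose intersection is a set \(B\) of \(T\) points, as in \cite[Example~1]{KPR26}. A generator that may repeat itself stays in \(B\) and makes no mistake for \(T\) rounds. Now forbid repeats, and let the adversary demonstrate points of \(B\) that the generator has not used. After about \(T/2\) rounds the generator has nothing left in \(B\). The adversary can continue for another \(T/2\) rounds by demonstrating the generator's old outputs, and these reveal nothing about the target. Under one of the two languages, the generator makes about \(T/4\) mistakes.

\medskip
Some repetition is thus necessary, which leads to our question: \emph{how often must a no-regret generator repeat itself?} Call a generator \emph{\(m\)-capped} if it outputs no point more than \(m\) times. In the example, the points of \(B\) are interchangeable, so the generator can respond to a cap by spreading its outputs evenly. A general class need not have any interchangeable points. All we know is that some strategy, possibly a very repetitive one, has small regret. We show that in the agnostic setting this is enough.

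\subsection{Main contributions}

\begin{itemize}
\item
\textbf{The cost of a cap.}
We give black-box transformations that make any agnostic no-regret generator \(m\)-capped, at the optimal worst-case cost.

\begin{theorem*}[Informal]
Fix \(m\geq1\). Every agnostically no-regret generatable class has \(m\)-capped deterministic generators with regret \(2^{-m}T+o(T)\), and \(m\)-capped randomized generators with expected regret \(e^{-m}T+o(T)\). Neither constant can be improved, even for a class whose uncapped regret is at most two.
\end{theorem*}

\item
\textbf{An offline characterization and a trichotomy.}
We introduce the \emph{replacement defect} \(\Delta_n(\Hcal)\). It measures the validity lost when a finite set is exchanged for equally many new points. Its definition involves no ordering, interaction, or tree.

\begin{theorem*}[Informal]
Sublinear agnostic regret is achievable under some constant cap if and only if it is achievable with no repeats, and this holds if and only if \(\Delta_n(\Hcal)=o(n)\). For every other agnostically no-regret generatable class, cap \(m\) costs \(2^{-\Theta(m)}\) regret per round, and any cap tending to infinity allows sublinear regret.
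\end{theorem*}

\item
\textbf{The spectrum of realizable repetition.}
Realizable and agnostic generation admit the same range of rates \cite{LRT26}. They need very different amounts of repetition: a realizable generator may have to repeat itself as often as it errs.

\begin{theorem*}[Informal]
Let \(b\) be a regular unbounded sublinear function. Every class with mistake bound \(b(T)\) has sublinear mistakes under any cap of at least \(b(T)+1\). Some class with mistake bound \(b(T)+2\) has linearly many under every cap of at most \((1-\varepsilon)b(T)\).
\end{theorem*}

\item
\textbf{From prediction to capped generation.}
The Littlestone bounds of \cite{LRT26} fail under every constant cap. We show that they survive a cap of \(\lceil\log T\rceil\).

\begin{theorem*}[Informal]
Over classes of Littlestone dimension at most \(d\), where \(d\geq2\), the worst-case mistake bound under cap \(m\) is \(\Theta(2^{-m}T+d\log(1+T/d))\).
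\end{theorem*}
\end{itemize}

\subsection{Related work}

\paragraph{Mistake bounds and regret.}
We use the model of \cite{LRT26}, which builds on \cite{KPR26}. Neither paper limits repetition. We borrow two tools from \cite{LRT26}. One is the virtual round in which a generator is answered with its own output, used there to combine horizons. The other is the weighted sequential leaf capacity, which we need only for Littlestone classes.

\paragraph{Generation without repetition.}
Panigrahi, Wei, and Zhang consider non-repeating generators in their study of hallucination rates \cite{PWZ26a}. Their equivalence for generation in the limit \cite[Theorem~3.9]{PWZ26b} is the closest earlier result. It is also proved by appending repeated outputs to the generator's input. Its guarantee begins at a time that may depend on the target and the enumeration. We show that the equivalence fails for guarantees that are uniform over targets, and determine what replaces it.

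\paragraph{Breadth and density.}
For countable classes, the optimal lower density of the outputs in the target is \(1/2\) for deterministic generators \cite{KW25} and \(1-1/e\) for randomized ones \cite{CLS26}. Cai, Li, Shen, Wang, and Zhang \cite{CLS26} connect the latter value to online matching. The same constants appear in our case \(m=1\). Those results concern asymptotic coverage of a fixed target. Ours concern finite-horizon regret for arbitrary classes and arbitrary demonstrations.

\paragraph{Online matching.}
The constant \(1-2^{-m}\) is the ratio of the Balance algorithm of Kalyanasundaram and Pruhs \cite{KP00} when it has \(m\) servers per site and the optimum has one. Our deterministic lower bound adapts their adversary, with discounted weights in the style of \cite{MSVV07}. Our randomized lower bound uses the triangular instance of \cite{KVV90}. Exponential potentials and prices are also standard in this area. A matching algorithm, however, is told which sites can serve each request. A generator has no such graph, and its guarantee holds only in aggregate over a whole play. Our transformations supply the missing structure by distributing the demonstrations among many copies of the generator.

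\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Generation game}

Let \(\Xcal\) be countably infinite. Every class \(\Hcal\subseteq\{0,1\}^{\Xcal}\) in this paper is nonempty and UUS, meaning that \(\supp(h):=h^{-1}(1)\) is infinite for each \(h\in\Hcal\). For a finite set \(A\), put \(h(A):=\sum_{z\in A}h(z)\). We write \(\log\) for the logarithm to base two and \(\Ldim\) for Littlestone dimension \cite{Lit88}.

In round \(t\), the generator outputs \(\xh_t\), and then the adversary demonstrates \(x_t\). Both points must lie outside \(\{x_1,\ldots,x_{t-1}\}\), and they may coincide. Generators are deterministic unless stated otherwise. A \emph{horizon-\(T\)} generator plays \(T\) rounds, and an \emph{anytime} generator plays forever. The regret against \(h\) is
\[
  \Reg_T(h):=\sum_{t=1}^T\bigl(h(x_t)-h(\xh_t)\bigr).
\]
The play is \emph{realized} by \(h\) if all demonstrations lie in \(\supp(h)\). In that case \(\Reg_T(h)\) counts the generator's mistakes.

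We use the following results of \cite[Theorems~3.1, 4.1, and~4.2]{LRT26}. The signed mistake-forcing dimension \(\SMF_T(\Hcal)\) is the minimum, over horizon-\(T\) generators, of the largest regret over all \(x_{1:T}\) and \(h\in\Hcal\). The mistake-forcing dimension \(\MF_T(\Hcal)\) is the same quantity with \(h\) required to realize the play. These identities may be taken as definitions here. A class is \emph{agnostically no-regret generatable} if one anytime generator has worst-case regret \(o(T)\), and this holds if and only if \(\SMF_T(\Hcal)=o(T)\).

An \emph{echo} is a round with \(x_t=\xh_t\). Echoes are always legal and contribute no regret. Padding with echoes shows that a horizon-\(T\) regret bound also holds for all shorter plays. The same is true of a mistake bound, by padding with new points of the target.

\subsection{Capped generators}

\begin{definition}[Cap]
A generator is \emph{\(m\)-capped} if, on every demonstration sequence, it outputs each point at most \(m\) times. For a nondecreasing function \(m:\N\to\N\), an anytime generator is \emph{\(m(\cdot)\)-capped} if, for all \(T\), each point occurs at most \(m(T)\) times among its first \(T\) outputs.
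\end{definition}

Let \(\MF_T^{(m)}(\Hcal)\) and \(\SMF_T^{(m)}(\Hcal)\) be the two minimax values when the minimum is restricted to \(m\)-capped generators. The regret per round under cap \(m\) is
\[
  \rho_m(\Hcal):=\limsup_{T\to\infty}\frac{\SMF_T^{(m)}(\Hcal)}{T}.
\]
A point is \emph{untouched} if it has been neither demonstrated nor output. Untouched points always exist, and every cap permits them.

\section{Agnostic Generation with Limited Repetition}
\label{sec:agnostic}

\subsection{The cost of a cap}
\label{subsec:cost}

Our first result compares capped and uncapped regret for an arbitrary class.

\begin{theorem}[Deterministic cost of a cap]
\label{thm:cap}
For every class \(\Hcal\) and all \(m,T\geq1\),
\[
  \SMF_T^{(m)}(\Hcal)\leq\frac{T}{2^m}+m\bigl(\SMF_{2T}(\Hcal)+1\bigr)+1.
\]
Moreover, if \(\Hcal\) is agnostically no-regret generatable and \(m:\N\to\N\) is nondecreasing and unbounded, then some \(m(\cdot)\)-capped anytime generator has worst-case regret \(o(T)\).
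\end{theorem}

We run \(m\) copies of an optimal generator and use echoes to stop each copy from repeating itself. A copy cannot be shown a point it has already echoed, so each demonstration goes to the first copy that has never produced it. At most half of the demonstrations reaching a copy can pass beyond it. See Appendix~\ref{app:cost} for the proof.

The leading term is exact. Partition \(\Xcal\) into \emph{cores} \(B_n\) of size \(n\) and infinite \emph{tails} \(A_{n,i}\), for \(n,i\geq1\). Let \(\Hcore\) consist of the languages \(h_{n,i}\) with
\[
  \supp(h_{n,i}):=B_n\cup A_{n,i}.
\]

\begin{theorem}[Sharpness]
\label{thm:core}
We have \(\Ldim(\Hcore)\leq2\). For all \(m,T\geq1\),
\[
  \SMF_T(\Hcore)\leq2
  \qquad\text{and}\qquad
  \SMF_T^{(m)}(\Hcore)\geq\MF_T^{(m)}(\Hcore)\geq\lfloor T/2^m\rfloor.
\]
\end{theorem}

\subsection{Deterministic versus randomized generators}
\label{subsec:randomized}

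A \emph{randomized \(m\)-capped generator} is a random choice of an \(m\)-capped generator, so the cap holds for every outcome of its coins. Let
\[
  R_T^{(m)}(\Hcal):=\inf_G\ \sup_{x_{1:T},\,h\in\Hcal}\E\,\Reg_T(h),
\]
where \(G\) ranges over such generators. The adversary is oblivious: the demonstrations and the comparator do not depend on the coins.

\begin{theorem}[Randomized cost of a cap]
\label{thm:randomized}
For every agnostically no-regret generatable class \(\Hcal\) and every \(m\geq1\),
\[
  \limsup_{T\to\infty}\frac{R_T^{(m)}(\Hcal)}{T}\leq e^{-m}.
\]
Conversely, \(R_T^{(m)}(\Hcore)\geq e^{-m}T-3\) for all \(m,T\geq1\).
\end{theorem}

The generator first answers each demonstration fractionally, spreading one unit of output over many points, and then rounds. Rounding under a hard cap requires a delay, during which the adversary may demonstrate the chosen points. We control this loss by ensuring that each point receives little mass in any short period. The proof is in Appendix~\ref{app:randomized}.

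\subsection{Replacement defect}
\label{subsec:defect}

The preceding theorems describe the worst class. To describe a given class, we use the following quantity.

\begin{definition}[Replacement defect]
For \(n\geq1\), let
\[
  \Delta_n(\Hcal):=
  \max_{\substack{S\subseteq F\subseteq\Xcal\\|F|\leq n}}\
  \min_{\substack{Y\subseteq\Xcal\setminus F\\|Y|=|S|}}\
  \max_{h\in\Hcal}\ \bigl(h(S)-h(Y)\bigr),
  \qquad
  \delta(\Hcal):=\limsup_{n\to\infty}\frac{\Delta_n(\Hcal)}{n}.
\]
\end{definition}

Here \(S\) is a sample, \(F\) is a set of forbidden points, and \(Y\) is a substitute for \(S\), chosen with full knowledge of both. The sequence \(\Delta_n\) is nondecreasing and satisfies \(0\leq\Delta_n\leq n\).

The defect is often easy to estimate. Suppose two languages intersect in a set \(B\) of \(n\) points. Taking \(S=F=B\) gives \(\Delta_n\geq n/2\), since each point of \(Y\) misses one of the two. Hence \(\delta(\Hcal)\geq1/2\) whenever \(\Hcal\) has arbitrarily large finite pairwise intersections. For a finite class, on the other hand, \(\Delta_n\) is bounded, because all but finitely many points share their membership pattern with infinitely many others.

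\begin{theorem}[Characterization of generation under a constant cap]
\label{thm:defect}
For every class \(\Hcal\) and every \(m\geq1\),
\[
  \frac{\delta(\Hcal)^2}{16\,m^2\,4^m}
  \leq\rho_m(\Hcal)\leq\rho_1(\Hcal)\leq10\sqrt{\delta(\Hcal)}.
\]
If \(\delta(\Hcal)=0\), then one \(1\)-capped anytime generator has worst-case regret \(o(T)\).
\end{theorem}

For the upper bound, the generator collects demonstrations in phases and outputs their replacements one phase later. For the lower bound, we show \(S\) to a capped generator in an order that forces some outputs to leave \(F\). We then repeat the process on the outputs that stayed behind. These may pile up on a few points, and a quadratic potential keeps the piles small. The details are in Appendix~\ref{app:defect}.

\subsection{The trichotomy of agnostic repetition}

Theorems~\ref{thm:cap} and~\ref{thm:defect} immediately give the following classification.

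\begin{corollary}
\label{cor:trichotomy}
Every class \(\Hcal\) satisfies exactly one of the following.
\begin{enumerate}
\item \(\delta(\Hcal)=0\). An anytime generator achieves regret \(o(T)\) without ever repeating an output.
\item \(\delta(\Hcal)>0\) and \(\SMF_T(\Hcal)=o(T)\). Every nondecreasing unbounded cap allows anytime regret \(o(T)\), but no constant cap does. More precisely,
\[
  \frac{\delta(\Hcal)^2}{16\,m^2}\,4^{-m}\leq\rho_m(\Hcal)\leq2^{-m}
  \qquad\text{for every }m\geq1.
\]
\item \(\Hcal\) is not agnostically no-regret generatable.
\end{enumerate}
\end{corollary}

All three cases occur. Finite classes belong to the first, \(\Hcore\) to the second, and the class of cofinite languages to the third \cite{LRT26}. In particular, no class needs exactly two uses per output for sublinear regret, and no class needs \(\log\log T\) uses.

\section{Realizable Generation with Limited Repetition}
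\label{sec:realizable}

\subsection{A sufficient cap}

A realizable generator promises nothing after an invalid demonstration, so echoing its output is risky. There is, however, a way to certify an output. If a generator with mistake bound \(r\) has produced the same point more than \(r\) times, then that point is valid.

Call \(b:\N\to[1,\infty)\) \emph{regular} if it is nondecreasing and \(b(T)/T\) is nonincreasing with limit zero. Examples include constants, \(1+\ln T\), and \(T^\alpha\) for \(0<\alpha<1\).

\begin{theorem}
\label{thm:realizable-upper}
Let \(b\) be regular, and suppose \(\MF_T(\Hcal)\leq b(T)\) for all \(T\). Then, for every \(T\) and every integer \(m\geq b(T)+1\),
\[
  \MF_T^{(m)}(\Hcal)\leq\frac{T}{m+1}+b(T)+3.
\]
This bound is \(o(T)\) whenever \(b\) is unbounded.
\end{theorem}

\subsection{The spectrum of realizable repetition}

Certification by repetition looks wasteful, but in general it cannot be avoided.

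\begin{theorem}[Arbitrary repetition thresholds]
\label{thm:realizable-lower}
For every regular \(b\), there is a countable class \(\Hcal_b\) with the following properties.
\begin{enumerate}
\item A \(\lceil b(\cdot)\rceil\)-capped anytime generator makes at most \(\lceil b(T)\rceil+1\) mistakes by each time \(T\).
\item For every \(\varepsilon\in(0,1)\), all sufficiently large \(T\), and every cap \(m\leq(1-\varepsilon)b(T)\),
\[
  \MF_T^{(m)}(\Hcal_b)\geq\varepsilon^2T/11.
\]
This lower bound also holds for the expected mistakes of randomized \(m\)-capped generators against an oblivious adversary.
\end{enumerate}
\end{theorem}

The class offers a pool of candidates, one of which is invalid. An infinite supply of valid points is available to a generator that can name enough valid candidates. A generator that may repeat itself waits in the pool until the adversary names them. A generator with a smaller cap exhausts the pool and has to guess. Both theorems are proved in Appendix~\ref{app:realizable}.

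For unbounded \(b\), the cap in Theorem~\ref{thm:realizable-upper} is therefore optimal up to a factor \(1+o(1)\). Taking \(b\equiv m+1\) gives a class with boundedly many mistakes under cap \(m+1\) and linearly many under cap \(m\). Thus constant caps form a strict hierarchy in the realizable setting, whereas they all admit the same no-regret classes in the agnostic setting.

\section{From Prediction to Capped Generation}
\label{sec:littlestone}

For Littlestone classes no certification is needed, and the factor \(m\) in Theorem~\ref{thm:cap} can be avoided.

\begin{theorem}
\label{thm:littlestone}
Let \(\Ldim(\Hcal)\leq d\), where \(d\geq1\), and put \(\Lambda:=\sum_{i=0}^{\min\{d,2T\}}\binom{2T}{i}\). For all \(m,T\geq1\),
\[
  \MF_T^{(m)}(\Hcal)\leq\frac{T\log e}{2^m-1}+\log\Lambda,
  \qquad
  \SMF_T^{(m)}(\Hcal)\leq\frac{T}{2^m-1}+2\sqrt{T\ln\Lambda}.
\]
Moreover, for \(d\geq2\), \(T\geq3\), and \(m\geq1\), with universal constants,
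\[
  \sup_{\Hcal:\ \Ldim(\Hcal)\leq d}\MF_T^{(m)}(\Hcal)
  =\Theta\left(\frac{T}{2^m}+d\log\left(1+\frac Td\right)\right).
\]
\end{theorem}

The generator follows the capacity rule of \cite{LRT26}, but charges each point a price that doubles with every use. Appendix~\ref{app:littlestone} contains the proof. With \(m=\lceil\log T\rceil\), we recover the rates \(O(d\log(1+T/d))\) and \(O(\sqrt{dT\log(1+T/d)})\) of \cite{LRT26}. For fixed \(d\geq2\), the first rate requires a cap of \((1-o(1))\log T\).

\section{Conclusion and Future Work}

Repetition is a resource that no-regret generation needs and generation in the limit does not. In the agnostic setting very little of it suffices, and under a constant cap the possibility of sublinear regret becomes an offline question. In the realizable setting, repetition may be the only way to avoid a guess, and the necessary amount can equal the mistake bound.

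We leave three questions open. First, the lower and upper bounds on \(\rho_m\) in Corollary~\ref{cor:trichotomy} have bases \(4\) and \(2\), and we do not know whether the true base can depend on the class. Second, we do not know whether the factor \(m\) multiplying \(\SMF_{2T}\) in Theorem~\ref{thm:cap} is necessary. Third, we have no offline characterization of realizable no-regret generation without repeats.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{MSVV07}

\bibitem[CLS+26]{CLS26}
Z.~Cai, S.~Li, Y.~Shen, K.~Wang, and P.~Zhang.
Dense language generation made simple: Deterministic, randomized, and multi-order algorithms.
arXiv:2608.01320, 2026.

\bibitem[KM24]{KM24}
J.~Kleinberg and S.~Mullainathan.
Language generation in the limit.
In \emph{NeurIPS}, 2024.

\bibitem[KP00]{KP00}
B.~Kalyanasundaram and K.~Pruhs.
An optimal deterministic algorithm for online \(b\)-matching.
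\emph{Theoretical Computer Science}, 233:319--325, 2000.

\bibitem[KPR26]{KPR26}
J.~Kleinberg, C.~Peale, and O.~Reingold.
Mistake-bounded language generation.
arXiv:2605.10809, 2026.

\bibitem[KVV90]{KVV90}
R.~Karp, U.~Vazirani, and V.~Vazirani.
An optimal algorithm for on-line bipartite matching.
In \emph{STOC}, 1990.

\bibitem[KW25]{KW25}
J.~Kleinberg and F.~Wei.
Language generation and identification from partial enumeration: Tight density bounds and topological characterizations.
Preprint, 2025.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem[LRT26]{LRT26}
J.~Li, V.~Raman, and A.~Tewari.
No-regret language generation.
arXiv:2610.23641, 2026.

\bibitem[MSVV07]{MSVV07}
A.~Mehta, A.~Saberi, U.~Vazirani, and V.~Vazirani.
AdWords and generalized online matching.
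\emph{Journal of the ACM}, 54(5), 2007.

\bibitem[PWZ26a]{PWZ26a}
D.~Panigrahi, F.~Wei, and I.~Zhang.
Hallucination rates in language generation.
arXiv:2607.23361, 2026.

\bibitem[PWZ26b]{PWZ26b}
D.~Panigrahi, F.~Wei, and I.~Zhang.
Language generation beyond adversarial examples.
arXiv:2612.00881, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:agnostic}}

\subsection{Proofs for Section~\ref{subsec:cost}}
\label{app:cost}

A \emph{worker} is a private simulation of a generator \(G\). It has a \emph{history} of private demonstrations and a \emph{pending} output, which is the output of \(G\) on that history. Initially the history is empty. Given a point \(u\) outside its history and a finite \emph{forbidden set}, the worker \emph{serves} \(u\) as follows.
\begin{enumerate}
\item It answers the pending output with the demonstration \(u\).
\item As long as the new pending output is forbidden, it echoes that output.
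\item It \emph{releases} the first pending output that is not forbidden. This output stays pending until the next service.
\end{enumerate}
Step~2 terminates because no point can be echoed twice.

Suppose a worker has served \(u_1,\ldots,u_s\) and released \(y_1,\ldots,y_s\). Let \(y_0\) be its initial pending output. Its private play consists of echoes and the rounds \((y_{i-1},u_i)\). If this play has regret at most \(r\) against \(h\), then
\begin{equation}
\label{eq:worker}
  \sum_{i=1}^s\bigl(h(u_i)-h(y_i)\bigr)\leq r+h(y_0)-h(y_s)\leq r+1.
\end{equation}

The next lemma is used in both the agnostic and the realizable settings.

\begin{lemma}[Cascade of workers]
\label{lem:cascade}
Let \(k,L,T\geq1\) and \(n:=T+\lfloor T/k\rfloor\). Then
\[
  \SMF_T^{(kL)}(\Hcal)\leq\frac{T}{(k+1)^L}+L\bigl(\SMF_n(\Hcal)+1\bigr)+1.
\]
If \(k>\MF_n(\Hcal)\), the same inequality holds with \(\MF\) in place of \(\SMF\) on both sides.
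\end{lemma}

\begin{proof}
Let \(G\) be a horizon-\(n\) generator attaining \(r:=\SMF_n(\Hcal)\), and create workers \(W_1,\ldots,W_L\) for it. Say that a worker has \emph{spent} a point once it has released it \(k\) times. A worker's forbidden set consists of the real demonstrations revealed so far and the points it has spent.

When \(x_t\) is revealed, for \(t<T\), the first worker that has not spent \(x_t\) serves it. The released point is the \emph{proposal} for round \(t+1\). There is no proposal in round~1, or in round \(t+1\) if every worker has spent \(x_t\). The real generator outputs the proposal if there is one and it has been output fewer than \(kL\) times. Otherwise it outputs an untouched point. This generator is legal and \(kL\)-capped.

Each point in a worker's history is a revealed demonstration or a point that the worker has spent. Thus a new demonstration that the worker has not spent lies outside its history, and can be served. The history has length at most \(T-1+\lfloor T/k\rfloor<n\), so the simulation stays within the horizon of \(G\).

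Let \(N_j\) count the demonstrations among \(x_1,\ldots,x_{T-1}\) that are served by none of \(W_1,\ldots,W_j\), with \(N_0=T-1\). For \(j\geq1\), these are distinct points spent by \(W_j\), which makes \(N_{j-1}-N_j\) releases in total. Therefore \(kN_j\leq N_{j-1}-N_j\), and
\[
  N_L\leq T/(k+1)^L.
\]

Each point is proposed at most \(kL\) times. If one of its proposals is refused, it has already been output \(kL\) times. Hence every point is output at least as often as it is proposed. Summing \eqref{eq:worker} over the workers gives
\[
  \sum_{t=1}^Th(\xh_t)
  \geq\sum_{t:\ x_t\text{ served}}h(x_t)-L(r+1)
  \geq\sum_{t=1}^Th(x_t)-N_L-1-L(r+1).
\]
This proves the first claim.

For the second, let \(G\) attain \(r:=\MF_n(\Hcal)<k\), and let \(h\) realize the real demonstrations. It suffices to show that \(h\) realizes every private play, since \eqref{eq:worker} then applies as before. Suppose not, and consider the first point \(z\notin\supp(h)\) to enter some worker's history. It is not a real demonstration, so it is echoed as a spent point. At that moment all \(k\) releases of \(z\) have been answered in the private play, which is still realized by \(h\). That play contains at least \(k>r\) mistakes, a contradiction.
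\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The displayed bound is Lemma~\ref{lem:cascade} with \(k=1\) and \(L=m\).

For the anytime statement, let \(G\) be an anytime generator whose regret on plays of length at most \(t\) is at most \(r(t)=o(t)\). Run the cascade with \(k=1\) and infinitely many workers. In round \(t\), accept the proposal if it has been output fewer than \(m(t)\) times, and otherwise output an untouched point. The resulting generator is \(m(\cdot)\)-capped.

Fix \(L\), and choose \(t_0\) with \(m(t_0)\geq L\). The first \(L\) workers behave exactly as in the lemma. Consider only their proposals for rounds \(t\geq t_0\). Each point receives at most \(L\) of these, and one is refused only if the point has already been output at least \(L\) times. The calculation in the lemma therefore gives
\[
  \Reg_T(h)\leq2^{-L}T+L\bigl(r(2T)+1\bigr)+1+t_0
\]
for all demonstrations and all \(h\). Divide by \(T\), let \(T\to\infty\), and then let \(L\to\infty\).
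\end{proof}

We now turn to the adversary. Theorem~\ref{thm:core} needs only the unweighted case of the following lemma. The weights will be used for Theorem~\ref{thm:defect}.

\begin{lemma}[Greedy adversary]
\label{lem:greedy}
Let \(G\) be an \(m\)-capped horizon-\(n\) generator. Let \(\varnothing\neq U\subseteq F\) with \(|F|\leq n\), and let \(v:U\to[0,\infty)\). There is a play against \(G\) of length at most \(n\), consisting of echoes of points in \(F\setminus U\) and of \(|U|\) \emph{main rounds}, such that:
\begin{enumerate}
\item the main rounds demonstrate each point of \(U\) once;
\item the output of each main round lies in \(U\) or outside \(F\);
\item if \(c_z\) is the number of main rounds with output \(z\), then
\[
  \sum_{z\in U}v(z)c_z\leq(1-2^{-m})\Bigl(\sum_{z\in U}v(z)+\max_{z\in U}v(z)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(\psi(j):=1-2^{j-m}\) for \(0\leq j\leq m\). The \emph{score} of an undemonstrated point \(z\in U\) that has been output \(j\) times is \(v(z)\psi(j)\geq0\). The adversary echoes every output in \(F\setminus U\). After any other output, it updates the scores and demonstrates a remaining point of \(U\) with the largest score. It stops when \(U\) is exhausted. All demonstrations are distinct points of \(F\), so the play has at most \(n\) rounds. The first two properties hold by construction.

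Let \(s_i\) be the score of the \(i\)-th main demonstration when it is chosen. Let \(\widehat s_i\) be the score of the \(i\)-th main output just before it is output, or zero if it lies outside \(F\). The greedy rule gives \(\widehat s_{i+1}\leq s_i\), and clearly \(\widehat s_1\leq\psi(0)\max v\). Hence
\[
  \psi(0)\max v
  \geq\sum_i(\widehat s_i-s_i)
  =\sum_{z\in U}v(z)\Bigl(\sum_{j<c_z}\psi(j)-\psi(c_z)\Bigr)
  =\sum_{z\in U}v(z)\bigl(c_z-\psi(0)\bigr).
\]
Since \(\psi(0)=1-2^{-m}\), this is the third property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Consider the online predictor that predicts zero until it sees a positive point. A positive tail point identifies the target. After a positive point of \(B_n\), it predicts the indicator of \(B_n\), and its next mistake identifies the target. It makes at most two mistakes, so \(\Ldim(\Hcore)\leq2\).

For the uncapped bound, let \(\xh_{t+1}\) be an undemonstrated point from the same core or tail as \(x_t\), whenever one exists. For \(h=h_{n,i}\), the inequality \(h(x_t)>h(\xh_{t+1})\) can hold only when \(x_t\) is the last remaining point of \(B_n\). This happens at most once. The final demonstration adds at most one more, so the regret is at most two.

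Given an \(m\)-capped horizon-\(T\) generator, apply Lemma~\ref{lem:greedy} with \(U=F=B_T\) and \(v\equiv1\). The number of outputs outside \(B_T\) is an integer that is at least
\[
  T-(1-2^{-m})(T+1)=\frac{T+1}{2^m}-1.
\]
It is therefore at least \(\lfloor T/2^m\rfloor\). Choose \(i\) such that no output lies in \(A_{T,i}\). Then \(h_{T,i}\) realizes the play and rejects all these outputs.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:randomized}}
\label{app:randomized}

\paragraph{Proof idea.}
We split each output into \(K\) tokens. Workers answer a demonstration by placing \(K\) tokens on points that carry no more tokens than it does. This changes the base \(2\) to \((1+1/K)^K\). We then output every \(K\)-th token on each point, starting from a random offset. Each point receives at most one token per batch of rounds, which makes the rounding independent within a batch.

\begin{proof}[Proof of Theorem~\ref{thm:randomized}]
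Let \(G\) be an anytime generator whose regret on plays of length at most \(t\) is at most \(r(t)=o(t)\). Fix \(K\geq1\), and divide time into \emph{batches} of \(K\) consecutive rounds. Fix the demonstrations and a comparator \(h\).

\medskip
\noindent\emph{Placing tokens.}
This part of the construction is deterministic and does not depend on the real outputs. The \emph{level} of a point is the number of tokens on it. A point is \emph{hot} if it has received a token in the current batch. For each \(\ell\in\{0,\ldots,mK-1\}\), create \(M:=mK^3+K\) workers of \emph{type} \(\ell\). Their forbidden set consists of the revealed demonstrations, the hot points, and the points of level greater than \(\ell\).

Suppose \(x_t\) has level \(\ell\) when revealed. If \(\ell=mK\), do nothing. Otherwise choose \(K\) workers of type \(\ell\) whose histories omit \(x_t\). They serve \(x_t\) one after another, and each released point immediately receives a token. Levels thus never exceed \(mK\).

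Such workers exist. The point \(x_t\) was not demonstrated earlier and never had level above \(\ell\). So it can have entered the history of a type-\(\ell\) worker only while it was hot. It was hot in at most \(mK\) batches, each containing at most \(K^2\) services. This excludes at most \(mK^3\) workers.

Let \(N\) count the demonstrations that arrive at level \(mK\), and put \(\theta:=1+1/K\). Consider the sum of \(\theta^{\mathrm{level}(z)}-1\) over all undemonstrated points \(z\). It starts at zero and is always nonnegative. A demonstration of level \(\ell<mK\) removes \(\theta^\ell-1\), and each of its \(K\) tokens adds at most \(\theta^\ell/K\). The net change is at most one. A demonstration of level \(mK\) changes the sum by \(1-\theta^{mK}\). Hence \(N\leq\theta^{-mK}T\).

A worker's history contains only demonstrations and points with tokens, so its length is at most \((K+1)T\). Summing \eqref{eq:worker} over all \(mKM\) workers and dividing by \(K\) gives
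\begin{equation}
\label{eq:tokens}
  \sum_{t=1}^Th(x_t)-\frac1K\sum_z\mathrm{level}(z)\,h(z)
  \leq\theta^{-mK}T+mM\bigl(r((K+1)T)+1\bigr),
\end{equation}
where the levels are those at the end of the play.

\medskip
\noindent\emph{Rounding.}
Draw independent uniform offsets \(u_z\in\{1,\ldots,K\}\). The \(i\)-th token on \(z\) is \emph{selected} if \(i\equiv u_z\pmod K\). Each token is selected with probability \(1/K\), and each point has at most \(m\) selected tokens.

During each batch, propose the locations of the first \(K\) selected tokens of the previous batch, one per round, or of all of them if there are fewer. Output the proposal if it is undemonstrated and has been output fewer than \(m\) times. In all other cases output an untouched point. This generator is \(m\)-capped for every choice of offsets.

Call a selected token \emph{lost} if any of the following holds.
\begin{enumerate}
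\item It was placed in one of the last two batches. The expected number of these is at most \(2K\).
\item It is not among the first \(K\) selected tokens of its batch. A batch places at most \(K^2\) tokens, all on distinct points. The number selected is therefore binomial, with mean and variance at most \(K\). Its expected excess over \(K\) is at most \(\sqrt K\).
\item Its location is demonstrated in the same batch or the next. At most \(2K\) tokens of a batch have such a location, and which tokens they are does not depend on the offsets. At most two are selected in expectation.
\end{enumerate}
The expected number of lost tokens is thus at most \(3T/\sqrt K+2K\).

Every selected token that is not lost is proposed while its location is legal. It is refused only if that location has been output \(m\) times. Each point is therefore output at least as many times as it has selected tokens that are not lost. Together with \eqref{eq:tokens}, this yields
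\[
  \E\,\Reg_T(h)\leq
  \Bigl(\theta^{-mK}+\frac{3}{\sqrt K}\Bigr)T+2K+mM\bigl(r((K+1)T)+1\bigr).
\]
For fixed \(K\), the last two terms are \(o(T)\). As \(K\to\infty\), the coefficient of \(T\) tends to \(e^{-m}\). This proves the upper bound.

\medskip
\noindent\emph{Lower bound.}
Demonstrate \(B_T\) in uniformly random order, independently of the generator's coins. Put \(p_t:=\Pr(\xh_t\in B_T)\) and \(Q:=\sum_t(1-p_t)\). Track the average number of uses among the undemonstrated points of \(B_T\). An output in \(B_T\) at round \(t\) raises this average by \(1/(T-t+1)\). Removing a uniformly random point, when at least two remain, preserves its expectation. Just before the last demonstration the average is at most \(m\). Therefore
\[
  m\geq\sum_{t=1}^T\frac{p_t}{T-t+1}
  \geq\sum_{j=\lceil Q\rceil+1}^{T}\frac1j
  \geq\ln\frac{T+1}{Q+2}.
\]
The middle inequality holds because the numbers \(1-p_t\) lie in \([0,1]\) and sum to \(Q\). It follows that \(Q\geq e^{-m}T-2\).

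There are infinitely many disjoint tails, so some \(A_{T,i}\) receives at most one output in expectation. The expected regret against \(h_{T,i}\) is then at least \(e^{-m}T-3\). By averaging, the same holds for some fixed order of \(B_T\).
\end{proof}

\subsection{Proofs for Section~\ref{subsec:defect}}
\label{app:defect}

We prove the two directions of Theorem~\ref{thm:defect} separately, omitting \(\Hcal\) from the notation.

\begin{lemma}[From replacement to generation]
\label{lem:plan}
We have \(\rho_1\leq10\sqrt\delta\). If \(\delta=0\), some \(1\)-capped anytime generator has worst-case regret \(o(T)\).
\end{lemma}

\begin{proof}
The generator works in phases. Phase \(j\) begins with a \emph{plan} \(Y_j\) of \(q_j\) untouched points, where \(1\leq q_1\leq q_2\leq\cdots\). The first plan is arbitrary. In each round, the generator outputs a point of the plan that is still untouched, so it never repeats itself. The phase ends at the first round \(t_j\) after which no such point remains.

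Let \(D_j\) be the set of demonstrations in phase \(j\). Let \(Z_j\subseteq Y_j\) contain the planned points that were demonstrated before they could be output. Then \(Z_j\subseteq D_j\) and \(|D_j|+|Z_j|=q_j\). In particular, the phase lasts between \(q_j/2\) and \(q_j\) rounds.

At time \(t_j\), let \(F\) be the set of touched points, so \(D_j\subseteq F\) and \(|F|\leq2t_j\). Using the definition of the defect, replace \(D_j\) by a set \(Y'\) outside \(F\). Then replace \(Z_j\) by a set \(Y''\) outside \(F\cup Y'\), which has at most \(3t_j\) points. Obtain \(Y_{j+1}\) by padding \(Y'\cup Y''\) with untouched points to size \(q_{j+1}\). For every \(h\), the regret during phase \(j\) is
\[
  h(D_j)+h(Z_j)-h(Y_j)\leq h(Y_{j+1})-h(Y_j)+2\Delta_{3t_j}.
\]
Suppose round \(T\) lies in phase \(J\). That phase contributes at most \(q_J\), and the earlier phases telescope. Hence
\begin{equation}
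\label{eq:plan}
  \Reg_T(h)\leq2q_J+2\sum_{j<J}\Delta_{3t_j}.
\end{equation}

For a fixed horizon, take all \(q_j=\lceil\gamma T\rceil\), where \(\gamma>0\). Then \(J-1\leq2/\gamma\), and \eqref{eq:plan} gives \(\rho_1\leq2\gamma+12\delta/\gamma\). The infimum over \(\gamma\) is \(4\sqrt{6\delta}\leq10\sqrt\delta\).

Now suppose \(\delta=0\), and define
\[
  q(t):=\min\Bigl\{t,\Bigl\lceil\sqrt{t(1+\Delta_{6t})}\Bigr\rceil\Bigr\}.
\]
This function is nondecreasing, with \(q(t)=o(t)\) and \(\Delta_{6t}=o(q(t))\). Take \(q_1=1\) and \(q_{j+1}=q(t_j)\), so that \(t_{j+1}\leq2t_j\). For every \(\varepsilon>0\), once \(t_j\) exceeds a constant that does not depend on the play,
\[
  \Delta_{3t_{j+1}}\leq\Delta_{6t_j}\leq\varepsilon q(t_j)\leq2\varepsilon(t_{j+1}-t_j).
\]
The right side of \eqref{eq:plan} is therefore at most \(2q(T)+4\varepsilon T+O_\varepsilon(1)\), uniformly over plays. Since \(\varepsilon\) is arbitrary, the regret is \(o(T)\).
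\end{proof}

\begin{lemma}[From capped generation to replacement]
\label{lem:extract}
Fix \(m\geq1\) and \(\varepsilon>0\). For all sufficiently large \(n\),
\[
  \Delta_n\leq\varepsilon n+\frac{2m^24^m}{\varepsilon}\,\SMF_{2n}^{(m)}.
\]
\end{lemma}

\paragraph{Proof idea.}
Put one token on each point of \(S\). One run of the capped generator moves a token from each demonstrated point to an output, with little loss under any language. A token settles when it is the first to reach a new point outside \(F\). A run can take only one token from each point, so we must prevent large piles. We do this by giving the greedy adversary weights that grow with the pile size.

\begin{proof}
Fix \(S\subseteq F\) with \(|F|\leq n\). Let \(G\) be an \(m\)-capped horizon-\(2n\) generator attaining \(r:=\SMF_{2n}^{(m)}\geq0\). We maintain a set \(Y\subseteq\Xcal\setminus F\) and nonnegative integers \(e_z\) supported on \(F\cup Y\). Write \(E:=\sum_ze_z\). After \(j\) steps, they will satisfy
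\begin{equation}
\label{eq:invariant}
  |Y|+E=|S|,
  \qquad
  h(Y)+\sum_ze_zh(z)\geq h(S)-jr
  \quad\text{for all }h\in\Hcal.
\end{equation}
Initially \(Y=\varnothing\) and \(e\) is the indicator of \(S\). Put \(a:=m2^{m-1}\).

While \(E>\varepsilon n\), perform the following step. Let \(U:=\{z:e_z>0\}\). Apply Lemma~\ref{lem:greedy} to a new run of \(G\), with the sets \(U\subseteq F\cup Y\) and the weights \(v(z):=e_z+a\). This is allowed because \(|F\cup Y|\leq2n\). Let \(Z\) be the set of outputs outside \(F\cup Y\). Replace \(Y\) by \(Y\cup Z\), and set
\[
  e_z\leftarrow e_z+c_z-1
  \qquad\text{for every }z\in U\cup Z.
\]
The new values are nonnegative. There are \(|U|\) main rounds, and the other rounds are echoes. Hence
\begin{equation}
\label{eq:run}
  \sum_{z\in U\cup Z}c_z=|U|,
  \qquad
  \sum_{z\in U\cup Z}c_zh(z)\geq h(U)-r.
\end{equation}
These two relations show that the step preserves \eqref{eq:invariant}.

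To bound the number of steps, use the potential
\[
  \Psi:=\sum_z\bigl(e_z^2+2ma\,e_z\bigr).
\]
Its initial value is \((1+m^22^m)|S|\leq\Psi_0:=2m^22^mn\). Before a step, \(e_z=0\) on \(Z\). By \eqref{eq:run}, we have \(\sum_U(c_z-1)=-\sum_Zc_z\). Expanding the squares, the change in \(\Psi\) is therefore
\[
  2\sum_{z\in U}(e_z+a)(c_z-1)
  \;+\;2a\sum_{z\in Z}(c_z-m)
  \;+\sum_{z\in U\cup Z}(c_z-1)^2.
\]
By Lemma~\ref{lem:greedy} and the choice of \(a\), the first term is at most
\[
  -2^{1-m}\bigl(E+a|U|\bigr)+2\max v=-2^{1-m}E-m|U|+2\max v.
\]
The second term is nonpositive because \(G\) is \(m\)-capped. For the third, \((c-1)^2\leq(m-1)c\) when \(1\leq c\leq m\), and at most \(|U|\) of the points have \(c_z=0\). By \eqref{eq:run}, the third term is at most \(m|U|\). Finally, \(\max v\leq\sqrt\Psi+a\). The total change is thus at most
\[
  -2^{1-m}\varepsilon n+2\bigl(\sqrt\Psi+a\bigr).
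\]

Take \(n\) so large that \(2(\sqrt{\Psi_0}+a)\leq2^{-m}\varepsilon n\). By induction, \(\Psi\) stays at most \(\Psi_0\) and falls by at least \(2^{-m}\varepsilon n\) in each step. Since \(\Psi\geq0\), the process stops after \(j\leq2m^24^m/\varepsilon\) steps.

At that point \(E\leq\varepsilon n\), so \eqref{eq:invariant} gives \(h(Y)\geq h(S)-jr-\varepsilon n\) for all \(h\). Adding \(E\) arbitrary points outside \(F\cup Y\) produces the required replacement for \(S\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defect}]
A \(1\)-capped generator is \(m\)-capped, so \(\rho_m\leq\rho_1\). Lemma~\ref{lem:plan} gives the upper bound and the anytime statement. Dividing Lemma~\ref{lem:extract} by \(n\) and taking upper limits gives
\[
  \delta\leq\varepsilon+\frac{4m^24^m}{\varepsilon}\,\rho_m.
\]
If \(\delta>0\), the choice \(\varepsilon=\delta/2\) yields the lower bound. If \(\delta=0\), the lower bound is trivial.
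\end{proof}

\section{Proofs for Section~\ref{sec:realizable}}
\label{app:realizable}

\begin{proof}[Proof of Theorem~\ref{thm:realizable-upper}]
Put \(n:=T+\lfloor T/m\rfloor\). Regularity and \(m>b(T)\) give
\[
  \MF_n(\Hcal)\leq b(n)\leq\Bigl(1+\frac1m\Bigr)b(T)<b(T)+1\leq m.
\]
Now apply the realizable part of Lemma~\ref{lem:cascade} with \(k=m\) and \(L=1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realizable-lower}]
Put \(K_n:=\lceil n/b(n)\rceil\). The example space consists of one special point \(\star\) and a disjoint \emph{component} for each pair of integers \(1\leq s<n\). Component \((n,s)\) is the disjoint union of
\begin{itemize}
\item a pool \(P\) of \(K_n+s\) points,
\item a countably infinite set \(Q\), and
\item a countably infinite tail \(A_S\) for each \(S\subseteq P\) with \(|S|=s\).
\end{itemize}
For each \(p\in P\) and each \(D\subseteq Q\) with \(|D|=n-s\), the class \(\Hcal_b\) contains the language with support
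\[
  (P\setminus\{p\})\ \cup\ D\ \cup\bigcup_{S:\ p\notin S}A_S.
\]
The class is countable. It is UUS because some \(S\) avoids \(p\).

\medskip
\noindent\emph{Upper bound.}
The generator first outputs \(\star\). On a history realized by no language, it outputs an untouched point. Otherwise, the first demonstration identifies the component \((n,s)\). Once the demonstrations include \(s\) pool points or one tail point, the generator knows a tail contained in the target. From then on it outputs untouched points of that tail. Until then, it outputs a least-used undemonstrated point of \(P\).

Suppose it outputs a pool point in round \(t\), and that point has been used \(c\) times before. At most \((n-s)+(s-1)\) demonstrations have occurred, so \(t\leq n\). More than \(K_n\) pool points are undemonstrated, and each has been used at least \(c\) times. Hence \(cK_n<t\). Regularity gives \(K_n\geq n/b(n)\geq t/b(t)\), so \(c<b(t)\) and \(c+1\leq\lceil b(t)\rceil\). The generator is therefore \(\lceil b(\cdot)\rceil\)-capped. Its only invalid outputs are \(\star\) and \(p\), which proves the mistake bound.

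\medskip
\noindent\emph{Lower bound.}
Let \(K:=K_T\) and \(s:=\lfloor\varepsilon K/4\rfloor\). Since \(K\to\infty\) and \(K\leq T\), we have \(1\leq s<T\) for large \(T\). Work in component \((T,s)\). Choose \(p\in P\) uniformly. Independently, draw the first \(T-s\) demonstrations uniformly without replacement from a fixed set of \(3T\) points of \(Q\), and let \(D\) be the set drawn. The target is given by \((p,D)\). The last \(s\) demonstrations are points of \(P\setminus\{p\}\).

Consider one of the first \(T-s\) rounds. Condition on the generator's coins and the earlier demonstrations, which determine the output and leave \(p\) uniform. An output in a tail \(A_S\) of this component is invalid with probability \(s/(K+s)\). An output in \(Q\) is valid only if it is among the remaining draws. It is therefore invalid with probability at least \(1/2\geq s/(K+s)\). An output outside the component is always invalid.

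At most \(m(K+s)\) outputs lie in \(P\), so the expected number of mistakes is at least
\[
  \bigl(T-s-m(K+s)\bigr)\,\frac{s}{K+s}.
\]
Write \(b=b(T)\). Using \(m\leq(1-\varepsilon)b\), \(m+1\leq2b\), and \(bK\leq T+b\), we obtain
\[
  s+m(K+s)\leq(1-\varepsilon)bK+2bs\leq(1-\varepsilon/2)(T+b).
\]
The first factor above is thus at least \(\varepsilon T/2-b=(\varepsilon/2-o(1))T\). The second tends to \(\varepsilon/(4+\varepsilon)>\varepsilon/5\). Their product is at least \(\varepsilon^2T/11\) for large \(T\). By averaging, some fixed target and demonstration sequence attain this bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:littlestone}}
\label{app:littlestone}

We recall the weighted sequential leaf capacity from \cite[Appendix~D]{LRT26}. For \(\Vcal\subseteq\Hcal\), let \(\Vcal^y(z):=\{h\in\Vcal:h(z)=y\}\). For bounded nonnegative weights \(w\), set
\[
  \LeafCap_0(\Vcal,w):=\sup_{h\in\Vcal}w(h),
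  \qquad
  \LeafCap_n(\Vcal,w):=\sup_{z\in\Xcal}\sum_{y\in\{0,1\}}\LeafCap_{n-1}(\Vcal^y(z),w),
\]
with value zero on the empty class. As shown there, the capacity is homogeneous in \(w\) and subadditive over disjoint unions. Also, \(\LeafCap_{2T}(\Hcal,1)\leq\Lambda\) when \(\Ldim(\Hcal)\leq d\).

\paragraph{Proof idea.}
The generator of \cite{LRT26} outputs a point of largest capacity, and this keeps the total capacity from growing. We extend their one-round inequality to an arbitrary output, where the growth is controlled by the amount by which the demonstration beats the output. Doubling prices enforce the cap and bound the sum of these amounts.

\begin{proof}
Fix \(\eta\in(0,1]\) and put \(\alpha:=1/(2^m-1)\). Define
\[
  w_t(h):=\prod_{s\leq t}\bigl(1+\eta(h(x_s)-h(\xh_s))\bigr),
  \qquad
  \Phi_t:=\LeafCap_{2(T-t)}(\Hcal,w_t).
\]
In round \(t\), write \(n:=2(T-t+1)\), and let
\[
  g_t(z):=\LeafCap_{n-1}(\Hcal^1(z),w_{t-1})/\Phi_{t-1}\in[0,1],
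\]
with \(g_t:=0\) if \(\Phi_{t-1}=0\). Let \(c_t(z)\) count the uses of \(z\) before round \(t\). Among legal points with \(c_t(z)<m\), the generator outputs one maximizing
\[
  g_t(z)-\alpha2^{c_t(z)}.
\]
The maximum exists because the weights, and hence the capacities, take finitely many values. This generator is \(m\)-capped.

A point with \(c_t(z)=m\) has objective value at most \(1-\alpha2^m=-\alpha\). An untouched point has value at least \(-\alpha\). So \(\xh_t\) maximizes the objective over all legal points, including \(x_t\). Therefore
\begin{equation}
\label{eq:prices}
  \sum_{t=1}^T\bigl(g_t(x_t)-g_t(\xh_t)\bigr)
  \leq\alpha\sum_{t=1}^T\bigl(2^{c_t(x_t)}-2^{c_t(\xh_t)}\bigr)
  \leq\alpha T.
\end{equation}
For the last inequality, a point used \(c\) times in total contributes \(-(2^c-1)\) to the sum as an output. If it is one of the \(T\) demonstrations, it also contributes at most \(2^c\).

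Let \(C_{ab}\) be the depth-\((n-2)\) capacity, under \(w_{t-1}\), of the hypotheses with \(h(\xh_t)=a\) and \(h(x_t)=b\). The capacity recursion gives
\begin{align*}
  C_{00}+C_{01}+C_{10}+C_{11}&\leq\Phi_{t-1},\\
  C_{00}+C_{01}&\leq\LeafCap_{n-1}(\Hcal^0(\xh_t),w_{t-1})\leq\Phi_{t-1}\bigl(1-g_t(\xh_t)\bigr),\\
  C_{01}+C_{11}&\leq\LeafCap_{n-1}(\Hcal^1(x_t),w_{t-1})=\Phi_{t-1}\,g_t(x_t).
\end{align*}
Multiply the first line by \(1-\eta\) and the other two by \(\eta\), and add. With subadditivity and homogeneity, this yields
\[
  \Phi_t\leq C_{00}+(1+\eta)C_{01}+(1-\eta)C_{10}+C_{11}
  \leq\Phi_{t-1}\bigl(1+\eta(g_t(x_t)-g_t(\xh_t))\bigr).
\]
By \eqref{eq:prices}, every \(h\in\Hcal\) satisfies \(w_T(h)\leq\Phi_T\leq\Lambda e^{\eta\alpha T}\).

For the realizable bound, take \(\eta=1\). If \(h\) realizes the play, then \(w_T(h)=2^{\Reg_T(h)}\). Hence \(\Reg_T(h)\leq\log\Lambda+\alpha T\log e\).

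For the agnostic bound, let \(\eta\leq1/2\). Since \(\ln(1+u)\geq u-u^2\) for \(|u|\leq1/2\), we have \(\ln w_T(h)\geq\eta\Reg_T(h)-\eta^2T\). Thus
\[
  \Reg_T(h)\leq\alpha T+\frac{\ln\Lambda}{\eta}+\eta T.
\]
Take \(\eta=\sqrt{\ln\Lambda/T}\) if this is at most \(1/2\). Otherwise \(2\sqrt{T\ln\Lambda}>T\), and the claimed bound is trivial.

Finally, \(\log\Lambda=O(d\log(1+T/d))\), which gives the upper half of the \(\Theta\)-estimate. For \(d\geq2\) and \(T\geq3\), there is a class of Littlestone dimension \(d\) with \(\MF_T=\Omega(d\log(1+T/d))\) \cite[Theorem~6.3]{LRT26}, and a cap cannot decrease this value. Theorem~\ref{thm:core} supplies a class of dimension at most two with \(\MF_T^{(m)}\geq\lfloor T/2^m\rfloor\). The larger of these two lower bounds is \(\Omega(T/2^m+d\log(1+T/d))\).
\end{proof}

\end{document}
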